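\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\F{\mathbb{F}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\rt{\mathrm{root}}
\DeclareMathOperator{\hgt}{ht}

\title{The Number of Projections Needed by Single-Iteration RPA Decoding to Correct Bursts in RM Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rathore and Kashyap showed that one iteration of the Recursive Projection-Aggregation (RPA) decoder corrects $\beta$ sufficiently short bursts in $\mathrm{RM}(m,r)$ with $2\beta+1$ subspaces per call, hence about $(2\beta+1)^r$ projections in all. We determine how far this total can be reduced when each call may use its own fixed set of one-dimensional subspaces. Let the minimum distance be $d\geq8$, and let the bursts have total length less than $d/2$. For one burst, the smallest recursion tree has $r\log_2 r+O(r)$ projections. For any fixed number $\beta\geq2$ of bursts, it has $\Theta\big(r\sqrt{\log_2 r}\;2^{\sqrt{2\log_2 r}}\big)$ projections. In both cases the decoding work is linear in the blocklength, uniformly in $r$. We obtain corresponding bounds for the other structured error patterns of Rathore and Kashyap, and show that their condition on these patterns is sharp.
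\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes \cite{muller} have been decoded by majority voting since the work of Reed \cite{reed}; see \cite{survey} for a survey. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{yeabbe} is a recent decoder of this kind. It performs very well on low-order codes, and has provable guarantees against random errors \cite{rl}. Its drawback is the number of recursive calls, and many ways of pruning them have been proposed and tested by simulation \cite{sparse,pcpa,voigt,multifactor}.

Two works give worst-case guarantees for pruned decoders. Let $n=2^m$ and $d=2^{m-r}$ be the blocklength and minimum distance of $\mathrm{RM}(m,r)$. Zhang, Chen and Huang \cite{zch} showed that $2t+1$ subspaces per call correct any $t<d/2$ errors. Rathore and Kashyap \cite{rk} replaced $t$ by the number $\beta$ of bursts, when the bursts are short enough. More generally, they handle fewer than $d/2$ errors of which at most $\beta\leq2^\ell-1$ share their last $m-r-\ell$ coordinates. The number of subspaces per call is then constant, but the whole recursion still has size exponential in $r$.

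In this paper, we ask for the least \emph{total} number of projections. As in \cite{rk}, each call makes one iteration and uses one-dimensional subspaces fixed in advance. We let the number of subspaces vary between calls, recurse down to the repetition code, and count every projection in the recursion tree. For $d\geq8$ and bursts of total length less than $d/2$, we prove the following. Logarithms are to base $2$.
\begin{enumerate}
\item One burst needs $r\log r+O(r)$ projections. If every call must use an odd number of subspaces, as in \cite{rk}, and $r<m/2$, the minimum is $2r\log r+O(r)$. Both constructions are explicit.
\item Any fixed number $\beta\geq2$ of bursts needs
$$\Theta\Big(r\sqrt{\log r}\;2^{\sqrt{2\log r}}\Big)$$
projections. A second burst therefore multiplies the count by more than any power of $\log r$.
\item The least number of base-case decodings for a fixed number of bursts is $\Theta(r)$. The least work for correcting $t$ arbitrary errors is $\Theta(tn)$, for all $r$ and all $2\leq t<d/2$.
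\item The condition $\beta\leq2^\ell-1$ of \cite{rk} is sharp. At $\beta=2^\ell$, at least $d-2$ base-case decodings are needed.
\end{enumerate}
The lower bounds allow arbitrary subspaces, and do not assume that the recursive calls succeed. They concern RPA only; other recursive decoders correct all $t<d/2$ errors in $O(n\log n)$ operations \cite{dumer}.

Our trees contain long runs of calls with a single subspace. This is Chen's idea of skipping steps of Reed's algorithm \cite{chen}. For $r\leq m/2$, his two-step decoder, in the form given in \cite{bhh}, is an RPA tree with $d-2$ leaves; bounds on its gate count appear in \cite{hauck}. It relies on subspaces that meet pairwise trivially. For several bursts we use overlapping subspaces and calls that are allowed to fail, and we analyze them by probabilistic amplification in the manner of Valiant \cite{valiant}. The resulting recurrence resembles that of Toom-Cook multiplication, and the idea of varying the branching with the scale comes from there \cite[Sec.~4.3.3]{knuth}.

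\section{Notation and Preliminaries}

\subsection{Notations}
Throughout, $1\leq r<m$. Positions are the vectors of $\F_2^m$ in lexicographic order, and an \emph{interval} is a set of consecutive positions. The unit vectors are $\mathbf u_1,\ldots,\mathbf u_m$. For $1\leq\ell\leq m-r$, put
$$V_\ell=\F_2^{r+\ell}\times\{0\}^{m-r-\ell},\quad \Gamma_\ell=\{0\}^{r+\ell}\times\F_2^{m-r-\ell}.$$
The cosets of $\Gamma_\ell$ are intervals of length $2^{-\ell}d$, which we call \emph{$\ell$-blocks}. For $x\geq2$, define
$$\psi(x)=\sqrt{2\log x}\;2^{\sqrt{2\log x}}.$$
This function is increasing, and $\psi(cx)=O(\psi(x))$ for fixed $c\geq1$. Implied constants are absolute unless we say otherwise.

\subsection{Reed-Muller Codes and Projections}
The codewords of $\mathrm{RM}(m,r)$ are the functions $\F_2^m\to\F_2$ of degree at most $r$. The projection of a word $y$ along a subspace $U$ assigns to each coset of $U$ the modulo-$2$ sum of $y$ over that coset. If $\dim U=i\leq r$, codewords project to codewords of $\mathrm{RM}(m-i,r-i)$ \cite{yeabbe}.

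\subsection{The RPA Decoder on a Tree}
An \emph{RPA tree} is a rooted tree with all leaves at depth $r$. Each node $v$ at depth $i$ carries an $i$-dimensional subspace $U_v\subseteq\F_2^m$, and its \emph{height} is $\hgt(v)=r-i$. The $h_v$ children of $v$ carry distinct subspaces containing $U_v$, so every edge is a one-dimensional projection.

The call at $v$ receives the projection of the received word along $U_v$. A leaf decodes a repetition code of length $d$ by majority. Any other node flips a coordinate if more than half of its children flipped the coordinate containing it \cite{yeabbe}. We call the tree \emph{odd} if every non-leaf node has an odd number of children. In an odd tree no vote is tied, and the rule agrees with that of \cite{rk}.

For $E\subseteq\F_2^m$ and $z\in\F_2^m$, define the \emph{flag} of a leaf $v$ by
$$f_v(E,z)=|E\cap(z\oplus U_v)|\bmod 2.$$
The flag of any other node is $1$ if more than half of its children have flag $1$, and is $0$ otherwise. If the set $E$ of error positions has $|E|<d/2$, then every leaf decodes correctly. By induction, the call at $v$ then flips the coordinate $z\oplus U_v$ exactly when $f_v(E,z)=1$. Hence such a set $E$ is corrected if and only if
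\begin{equation}\label{eq:correct}
f_{\rt}(E,z)=\mathbf 1\{z\in E\}\quad\text{for all }z.
\end{equation}

We measure a tree by its number $P$ of projections (edges), its number $L$ of leaves, and its \emph{work}
$$W=\sum_{v\neq\rt}2^{m-\dim U_v}.$$
The number of additions and comparisons made by the decoder is $\Theta(W)$. Let $X(v)$ be the number of edges below $v$, minus $\hgt(v)$. Then $X$ vanishes at the leaves, $P=r+X(\rt)$, and
\begin{equation}\label{eq:excess}
X(v)=(h_v-1)\hgt(v)+\sum_{w\text{ child of }v}X(w).
\end{equation}

\subsection{Structured Error Patterns}
Let $\cB(\beta)$ be the family of sets contained in a union of at most $\beta$ intervals of total length less than $d/2$. Let $\cE(\ell,\beta)$ be the family of sets $E$ with $|E|<d/2$ that have at most $\beta$ points in each coset of $V_\ell$. Theorem~1 of \cite{rk} corrects $\cE(\ell,\beta)$, for $\beta\leq2^\ell-1$, with an odd tree that has $(2\beta+1)^r$ leaves.

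\section{Subspace Selection for a Single Burst}
We begin with a lemma that supplies the error patterns for our lower bounds. For a given $\ell$, the \emph{cost} of a set $\cC$ of nodes is $\sum_{v\in\cC}(\hgt(v)+\ell)$.

\begin{lemma}\label{lem:cut}
If $\cC$ has cost less than $r+\ell$, there is $x\notin\Gamma_\ell$ such that $Z=\Gamma_\ell\cup(x\oplus\Gamma_\ell)$ meets $U_w$ in an even number of points, for every node $w$ at or below a node of $\cC$.
\end{lemma}

\begin{proof}
For each $v\in\cC$ with $U_v\cap\Gamma_\ell=\{0\}$, the space $U_v+\Gamma_\ell$ has codimension $\hgt(v)+\ell$. The intersection of these spaces has codimension less than $r+\ell$, which is the codimension of $\Gamma_\ell$. Choose $x$ in the intersection and outside $\Gamma_\ell$. Each of these $U_v$ meets $x\oplus\Gamma_\ell$, and every other $U_v$ with $v\in\cC$ contains a nonzero point of $\Gamma_\ell$. As $Z$ is a subspace, $Z\cap U_w$ is a nonzero subspace for every $w$ in question, so it has even size.
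\end{proof}

\begin{theorem}\label{thm:one}
Let $d\geq4$. Either consider all RPA trees and put $\sigma=1$, or assume $r<m/2$, consider odd trees only, and put $\sigma=2$. Every such tree that corrects $\cB(1)$ has
$$P\geq\sigma r\log r-3r,\qquad L\geq r/2+1.$$
Some such tree corrects $\cB(1)$ with
$$P\leq\sigma r\lceil\log r\rceil+3r,\quad L\leq4r-1,\quad W=O(n).$$
\end{theorem}

\begin{proof}
\emph{Construction.} For nonempty $I\subseteq\{1,\ldots,r\}$, let $U_I$ be spanned by the $\mathbf u_i$ with $i\leq r$ and $i\notin I$. A node carrying $U_I$ has height $|I|$. Start at the root, where $I=\{1,\ldots,r\}$, and proceed as follows.
\begin{itemize}
\item If $I=\{i\}$, attach the three leaves obtained by adjoining $\mathbf u_i$, $\mathbf u_{r+1}$ or $\mathbf u_i\oplus\mathbf u_{r+1}$ to $U_I$.
\item Otherwise, split $I$ into parts $I_1,I_2$ whose sizes differ by at most one. Attach a path leading to $U_{I_1}$ and a path leading to $U_{I_2}$, and continue from their ends. If $\sigma=2$, attach a third path, leading to a leaf $U_I+\Gamma'$ with $\Gamma'\subseteq\Gamma_1$ of dimension $|I|$. This is possible since $\dim\Gamma_1=m-r-1\geq r$.
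\end{itemize}

Let $E\in\cB(1)$. Distinct errors differ in their last $m-r-1$ coordinates, so each coset of $V_1$ contains at most one error. Also, $E$ lies in two consecutive $1$-blocks, which differ in coordinate $r+1$. Hence two errors that agree in coordinate $r+1$ agree in the first $r$ coordinates.

We claim that the node $U_I$ has flag $1$ at $z$ exactly when $E$ meets $z\oplus U_I$. At the root, this is \eqref{eq:correct}. If $|I|=1$, the three leaf cosets lie in $z\oplus V_1$ and meet pairwise in $z\oplus U_I$. An error in $z\oplus U_I$ flags all three, and otherwise at most one is flagged.

Now let $|I|>1$, and apply the claim to $I_1$ and $I_2$. If no error agrees with $z$ in the last $m-r$ coordinates, the first two children have flag $0$, as does the node. Otherwise there is exactly one such error $e$. If $e$ agrees with $z$ on $I$, the first two children have flag $1$, as does the node. If not, at least one of them has flag $0$. The third child, when present, then has flag $0$ too. Indeed, an error in $z\oplus(U_I+\Gamma')$ would agree with $e$ in coordinate $r+1$, hence on $I$, whereas all points of that coset agree with $z$ on $I$. This proves the claim.

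In \eqref{eq:excess}, each of the $r$ singletons contributes $2$, and each of the $\lceil\log r\rceil$ rounds of splitting contributes at most $\sigma r$. This bounds $P$, and clearly $L\leq3r+(r-1)$. The paths leaving the root have work at most $3n$. The other $O(r^2)$ nodes have depth at least $\lfloor r/2\rfloor$, so $W=O(n)$.

\emph{Lower bound.} Take $\ell=2$. Since $\Gamma_2$ is corrected, $f_{\rt}(\Gamma_2,0)=1$. Starting from the root, select at each selected non-leaf node $v$ exactly $k_v=\lfloor h_v/2\rfloor+1$ children $w$ with $f_w(\Gamma_2,0)=1$. Put $\kappa(v)=2$ at selected leaves, and at other selected nodes put
$$\kappa(v)=\min\Big\{\hgt(v)+2,\sum_{w\text{ selected child of }v}\kappa(w)\Big\}.$$
There is a set $\cC$ of cost $\kappa(\rt)$ such that every selected leaf is at or below a node of $\cC$. If $\kappa(\rt)<r+2$, Lemma~\ref{lem:cut} gives a block $x\oplus\Gamma_2$, not containing $0$, for which all selected leaves again have flag $1$ at $z=0$. Then so does the root, contradicting \eqref{eq:correct}. Thus $\kappa(\rt)=r+2$, and in particular $2L\geq r+2$.

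Let $\phi(\kappa)=\kappa\log(\kappa/4)+2$. It is convex, is nondecreasing on the positive integers, and has $\phi(1)=\phi(2)=0$. We show by induction that $X(v)\geq\sigma\phi(\kappa(v))$ for selected $v$. This is clear at a leaf. At any other node, write $\kappa=\kappa(v)$ as a sum of $k\leq k_v$ positive integers $\kappa_i\leq\kappa(w_i)$, where the $w_i$ are distinct selected children. We have $h_v-1\geq\sigma(k-1)$ and $\hgt(v)\geq\kappa-2\geq0$. By \eqref{eq:excess} and convexity,
\begin{align*}
X(v)/\sigma&\geq(k-1)(\kappa-2)+k\,\phi(\kappa/k)\\
&=\phi(\kappa)+(k-1-\log k)\kappa\geq\phi(\kappa).
\end{align*}
Therefore $P\geq r+\sigma\phi(r+2)\geq\sigma r\log r-3r$.
\end{proof}

For example, consider $\mathrm{RM}(9,4)$ and a burst of length at most $15$. The tree of \cite{rk} has $3+9+27+81=120$ projections and $81$ leaves. In our odd tree, $X$ equals $2$, $8$ and $24$ at the nodes with $|I|=1$, $2$ and $4$. It has $28$ projections and $15$ leaves.

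\section{Subspace Selection for Multiple Bursts}
We now construct odd trees whose subspaces all lie in $V_\ell$. For $E\in\cE(\ell,\beta)$ and a position $z$, put $F=((z\oplus E)\cap V_\ell)\setminus\{0\}$. Every leaf satisfies
$$f_v(E,z)=\mathbf 1\{z\in E\}\oplus f_v(F,0).$$
Complementing all inputs of an odd majority complements its output, so the root satisfies the same identity. It is therefore enough to arrange that $f_{\rt}(F,0)=0$ for every set $F$ of at most $\beta$ nonzero vectors of $V_\ell$. For the rest of this section, flags are those of $F$ at $z=0$.

We use the following observation from \cite{zch,rk}.
\begin{itemize}
\item[$(*)$] If $v$ has $2\beta+1$ children $w$, each with flag $|F\cap U_w|\bmod2$, then $v$ has flag $|F\cap U_v|\bmod2$.
\end{itemize}
It holds because the sets $U_w\setminus U_v$ are disjoint, so at most $\beta$ of them meet $F$.

Put $\mu=2^{-\ell}\beta$ and $g=\lfloor\log(1/\mu)\rfloor$. A \emph{random tree of height $a$} is an odd tree of depth $a$ and fixed shape, with random subspaces in a space $Q$ of dimension $a+\ell$. Its \emph{failure probability} is the maximum, over sets $F$ of at most $\beta$ nonzero vectors of $Q$, of the probability that the root has flag $1$.

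We \emph{extend} such a tree to height $a'>a$, with an odd number $h$ of branches, as follows. In a space $Q'$ of size $N=2^{a'+\ell}>h$, draw nonzero vectors $b_1,\ldots,b_h$ uniformly without replacement. For each $j$, draw a uniform subspace $U_j\ni b_j$ of dimension $a'-a$. Join the root to $U_j$ by a path that starts with $\{0,b_j\}$. Below $U_j$, attach an independent copy of the given tree on $Q'/U_j$.

\begin{lemma}\label{lem:extend}
Let the given tree have failure probability at most $q$, and let
$$\frac{N}{N-h}\Big(q+\mu\big(2^{-a}-2^{-a'}\big)\Big)\leq p\leq\frac12.$$
Then the extension with $h=2k-1$ branches has failure probability at most $\min\{(4p)^k,(4p(1-p))^{h/2}\}$.
\end{lemma}

\begin{proof}
Fix $F$. If $b_j$ were uniform over all nonzero vectors, $U_j$ would be a uniform subspace, and would meet $F$ with probability at most $\beta(2^{a'-a}-1)/(N-1)$. When it misses $F$, the projection of $F$ consists of at most $\beta$ nonzero elements of $Q'/U_j$, and branch $j$ has flag $1$ with probability at most $q$.

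Given the earlier branches, $b_j$ is in fact uniform over at least $N-h$ vectors. This multiplies probabilities by at most $(N-1)/(N-h)$. Hence branch $j$ has flag $1$ with conditional probability at most $p$, and the number of flagged branches is stochastically dominated by a binomial variable with parameters $h$ and $p$. The union bound $\binom hk p^k\leq(4p)^k$ and the Chernoff bound give the two estimates.
\end{proof}

\begin{lemma}\label{lem:base}
If $\mu\leq3/4$ and $0\leq a\leq14$, there is a random tree of height $a$ with $O(1)$ nodes and failure probability at most $2^{-24}\mu$.
\end{lemma}

\begin{proof}
Fix an odd constant $H$ with $2.4\cdot0.99^{H/2-1}\leq2^{-24}$. If $\beta<5H$, give each non-leaf node $2\beta+1\leq2^{\ell+1}-1$ children. By $(*)$, this tree never fails.

Otherwise, start with a single leaf, which never fails, and extend it one level at a time with $H$ branches. Since $N>2\beta\geq10H$, Lemma~\ref{lem:extend} applies inductively with $p=0.6\mu\leq0.45$. As $4p(1-p)\leq\min\{2.4\mu,0.99\}$, each extension again has failure probability at most $2^{-24}\mu$.
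\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\leq\beta\leq\frac34\,2^\ell$ and $\rho=2+r/(g+1)$, where $g=\lfloor\ell-\log\beta\rfloor$. Then $\cE(\ell,\beta)$ is corrected by
\begin{enumerate}
\item[(i)] an odd tree with $L=O(\beta\rho)$, and
\item[(ii)] an odd tree with $P=O(\beta r\,\psi(\rho))$.
\end{enumerate}
Both trees have $W=O(\beta n)$. For $\frac34\,2^\ell<\beta\leq2^\ell-1$, the same holds with an extra factor $\beta$ in each bound.
\end{theorem}

\begin{proof}
First let $\mu\leq3/4$. The number of sets $F$ is at most
\begin{equation}\label{eq:count}
(\mathrm e\,2^{r+\ell}/\beta)^\beta\leq2^{\beta(r+g+3)}.
\end{equation}
It suffices to find a random tree of height $r$ whose failure probability is below the reciprocal of the right side. Some outcome then works for all $F$.

\emph{Small orders.} For $r=1$, use $(*)$. For $2\leq r\leq15$, give the root any $4\beta-1$ distinct children, and attach to them independent trees from Lemma~\ref{lem:base}. At most $\beta$ of these children have a subspace that meets $F$. For the root to have flag $1$, at least $\beta$ of the others must have flag $1$. This has probability at most $2^{4\beta}(2^{-24}\mu)^\beta\leq2^{-\beta(g+20)}$, which is small enough. The tree has $O(\beta)$ nodes. From now on, let $r\geq16$.

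\emph{Amplification.} Call a random tree of height $a\geq8$ \emph{good} if its failure probability is at most $2^{-(a+g)/2-4}$. Lemma~\ref{lem:base} gives a good tree of height $8$. For a good tree and $2k-1\leq N/2$ branches, Lemma~\ref{lem:extend} applies with $4p=2^{-(a+g)/2}$, because $\mu2^{-a}\leq2^{-(a+g)}\leq2^{-(a+g)/2-4}$. The extension thus fails with probability at most
\begin{equation}\label{eq:amp}
2^{-k(a+g)/2}.
\end{equation}
In particular, the extension to height $a'$ with
\begin{equation}\label{eq:branches}
2\left\lceil\frac{a'+g}{a+g}\right\rceil+1
\end{equation}
branches is again good. This number is at most $2(a'+\ell)+1\leq N/2$, as required.

Suppose we have a good tree of height $\lceil r/2\rceil$. Extend it to height $r$ with $10\beta-1\leq N/2$ branches. By \eqref{eq:amp}, the failure probability is at most $2^{-5\beta(r+g)/4}$, which is small enough since $r\geq16$. It remains to build the good tree economically.

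\emph{Part (i).} Go from height $8$ to height $\lceil r/2\rceil$ in at most one extension. By \eqref{eq:branches}, the final tree has $O(\beta\rho)$ leaves. If $g>r$, then $\rho<3$ and $P\leq rL=O(\beta r)$, so (ii) follows as well.

\emph{Part (ii), for $g\leq r$.} Let $J\geq2$ be least with $J^J2^{J(J-1)/2}\geq\rho$. Put $B_0=\lceil r/2\rceil+g\leq2r$ and $\Pi_0=1$. For $1\leq j\leq J$, put
\begin{gather*}
s_j=J2^{J-j},\qquad \Pi_j=s_1\cdots s_j,\\
B_j=\max\{8+g,\lceil B_0/\Pi_j\rceil\}.
\end{gather*}
Since $\Pi_J\geq\rho\geq B_0/(8+g)$, the $B_j$ decrease strictly until they reach $8+g$, at some index $J'\leq J$. For $j=J',\ldots,1$, extend from height $B_j-g$ to height $B_{j-1}-g$ using \eqref{eq:branches}. This takes at most $2s_j+1$ branches.

In the resulting good tree, the number of paths belonging to stage $j$ is at most
$$\prod_{i\leq j}(2s_i+1)\leq \mathrm e^{1/J}2^j\Pi_j\leq2^{j+1}\Pi_j.$$
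Each has at most $B_{j-1}\leq2B_0/\Pi_{j-1}$ edges. Every stage therefore has at most $4J2^JB_0$ edges. Including the bounded trees of height $8$, the total is $O(rJ^22^J)$.

Let $u=\sqrt{2\log\rho}$. If $J\geq3$, minimality gives, with $i=J-1$,
$$u^2>i^2-i+2i\log i\geq(i+\log i-2)^2.$$
Thus $i\leq u+2$ and $i2^i\leq2^{u+2}$. It follows that $J^22^J=O(\psi(\rho))$, which also holds for $J=2$. Multiplying by the $10\beta-1$ branches of the root proves (ii).

\emph{Work.} In both trees, the paths leaving the root have work at most $10\beta n$. The remaining $O(\beta r^2)$ nodes have depth at least $\lfloor r/2\rfloor$, so $W=O(\beta n)$.

Finally, let $\frac34\,2^\ell<\beta\leq2^\ell-1$. For $r=1$, use $(*)$. Otherwise, carry out the construction in $V_\ell$ with $(r-1,\ell+1)$ in place of $(r,\ell)$, and give each of its leaves $2\beta+1$ children. By $(*)$, no flag changes. Each measure grows by a factor $O(\beta)$.
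\end{proof}

\section{Lower Bounds for Multiple Bursts}
We next show that the factor $\psi$ is necessary already for two bursts. The proof uses the function
$$G(\lambda)=\max_{j\geq0}\tau_j(\lambda),\qquad \tau_j(\lambda)=\frac{(18\lambda)^j}{j!\,2^{j(j-1)/2}},$$
defined for $\lambda>0$. It is the largest term of a series of the type studied by Mahler \cite{mahler}.

\begin{lemma}\label{lem:G}
For all integers $k\geq1$ and all reals $\nu>0$ and $x\geq2$,
\begin{enumerate}
\item[(i)] $G\big(2k-2+(2-1/k)\nu\big)\geq(2k-1)G(\nu)$;
\item[(ii)] $G(\psi(x)/108)\leq4x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $k\geq2$. Write $\lambda=2k-2+(2-1/k)\nu$, and choose $j$ with $G(\nu)=\tau_j(\nu)$. If $\nu\leq k(k-1)$, then $\lambda\geq2\nu+k-1$, and convexity gives
$$\tau_{j+1}(\lambda)\geq(k-1)\tau_{j+1}'(2\nu)=18(k-1)\tau_j(\nu).$$
This is at least $(2k-1)G(\nu)$.

Now let $\nu>k(k-1)$. From $\tau_{j+1}(\nu)\leq\tau_j(\nu)$ we get $18\nu\leq(j+1)2^j\leq4(9/4)^j$. The last step holds because $(j+1)(8/9)^j$ is largest at $j=7$, where it is below $4$. Hence $(9/4)^j\geq\frac92k(k-1)\geq(2k-1)^2$. Since $\lambda\geq3\nu/2$, we get $\tau_j(\lambda)\geq(3/2)^j\tau_j(\nu)\geq(2k-1)G(\nu)$.

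(ii) With $u=\sqrt{2\log x}$, every $j$ satisfies
\begin{align*}
\tau_j(u2^u/108)&=\frac{(2^{5/2}u/6)^j}{j!}\,2^{(u-2)j-j^2/2}\\
&\leq \mathrm e^u\,2^{(u-2)^2/2}\leq4x.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:lower}
Let $3\leq\ell\leq m-r$. An RPA tree that corrects every union of two $\ell$-blocks has $P=\Omega\big(r\,\psi(2+r/\ell)\big)$.
\end{theorem}

\begin{proof}
Put $\kappa(v)=\ell$ at the leaves. At any other node, let $\kappa(v)$ be the smaller of $\hgt(v)+\ell$ and the sum of the $\lceil h_v/2\rceil$ smallest values of $\kappa$ among its children. By induction, there is a set $\cC$ of cost $\kappa(v)$ such that $v$ has flag $0$ whenever all leaves at or below nodes of $\cC$ have flag $0$.

If $\kappa(\rt)<r+\ell$, Lemma~\ref{lem:cut} gives a union $Z$ of two $\ell$-blocks with $0\in Z$ and $f_{\rt}(Z,0)=0$. As $|Z|\leq d/4$, this contradicts \eqref{eq:correct}. Therefore $\kappa(\rt)=r+\ell$.

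Put $K(v)=\kappa(v)/(2\ell)$. We prove by induction on the height that
\begin{equation}\label{eq:dual}
X(v)/\ell\geq\lambda K(v)-G(\lambda)\quad\text{for all }\lambda>0.
\end{equation}
If $\hgt(v)\leq\ell$, then $K(v)\leq1$, and the right side is negative since $G(\lambda)\geq18\lambda$.

Otherwise $\hgt(v)/\ell\geq K(v)$. Let $k=\lceil h_v/2\rceil$ and take any $2k-1$ children of $v$. Every $k$ of them have values of $K$ summing to at least $K(v)$. By averaging, all $2k-1$ values sum to at least $(2-1/k)K(v)$. If $\lambda\leq2k-2$, the first term of \eqref{eq:excess} already gives \eqref{eq:dual}. If not, write $\lambda=2k-2+(2-1/k)\nu$, and apply the induction hypothesis to these children with the parameter $\nu$. Then \eqref{eq:excess} gives
$$X(v)/\ell\geq\lambda K(v)-(2k-1)G(\nu),$$
and \eqref{eq:dual} follows from Lemma~\ref{lem:G}(i).

Let $x=K(\rt)=(r+\ell)/(2\ell)$. If $x\geq2$, then \eqref{eq:dual} and Lemma~\ref{lem:G}(ii) give
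$$P\geq r+\frac{r+\ell}{2}\Big(\frac{\psi(x)}{108}-4\Big).$$
Since $2+r/\ell=2x+1$, this proves the theorem when $x$ exceeds a suitable constant. For smaller $x$, use $P\geq r$.
\end{proof}

The next bound grows linearly with $\beta$. Errors aimed at different branches may cancel in a projection, so we use an averaging argument.

\begin{theorem}\label{thm:levels}
Let $\ell\leq m-r$ and $2\leq\beta<2^{\ell-1}$. An RPA tree that corrects every union of at most $\beta$ $\ell$-blocks has
\begin{gather*}
W\geq\frac{\beta n}2,\qquad L\geq\frac\beta2\Big(1+\frac r\ell\Big),\\
P\geq\frac\beta2(r+\ell)\ln\Big(1+\frac r\ell\Big).
\end{gather*}
\end{theorem}

\begin{proof}
Fix $0\leq a<r$, and let $n_a$ be the number of nodes of height $a$. For each child $w$ of the root, let $\cC_w$ be the cheaper of $\{w\}$ and the set of nodes of height $a$ in the subtree of $w$. Its cost is less than $r+\ell$. Partition the children into as few groups as possible, subject to the sets $\cC_w$ of each group having total cost less than $r+\ell$. Let there be $s$ groups.

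Suppose that $s<\beta$. Lemma~\ref{lem:cut} gives a set $Z_i=\Gamma_\ell\cup(x_i\oplus\Gamma_\ell)$ for each group $i$. At most $\beta$ blocks occur in these sets. Let $E$ be the union of a uniformly random subset of these blocks, so that $|E|<d/2$. The map $E\mapsto E\triangle Z_i$ preserves the distribution of $E$ and changes whether $0\in E$. It preserves $f_w(E,0)$ for every $w$ in group $i$.

Hence the expected number of children of the root with flag $1$ is the same given $0\in E$ as given $0\notin E$. But by \eqref{eq:correct}, this number always exceeds $h_{\rt}/2$ in the first case, and never does in the second. So $s\geq\beta$.

The root thus has at least $\beta$ children, which bounds $W$. By minimality, any two groups together cost at least $r+\ell$, so
$$n_a(a+\ell)\geq\beta(r+\ell)/2.$$
Taking $a=0$ bounds $L$, and summing over $a$ bounds $P$.
\end{proof}

Together with Theorem~\ref{thm:upper}, these bounds give the following corollaries. They hold both for all RPA trees and for odd trees. Each minimum is taken separately.

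\begin{corollary}\label{cor:bursts}
Fix $\beta\geq2$, and let $r\geq2$ and $d\geq8$. Among trees that correct $\cB(\beta)$,
$$\min P=\Theta\Big(r\sqrt{\log r}\;2^{\sqrt{2\log r}}\Big),\qquad\min L=\Theta(r).$$
Each order is attained by a tree with $W=O(n)$. The constants depend only on $\beta$.
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorems~\ref{thm:lower} and~\ref{thm:levels} with $\ell=3$ and two blocks. For the upper bounds, let $\ell=\lceil\log\beta\rceil+2$. If $\ell\leq m-r$, an interval of length $\lambda$ has at most $\lceil2^\ell\lambda/d\rceil$ points in a coset of $V_\ell$. A member of $\cB(\beta)$ therefore has at most $2^{\ell-1}+\beta\leq\frac34\,2^\ell<6\beta$ points in each coset, and Theorem~\ref{thm:upper} applies. If $\ell>m-r$, apply it to $\cE(m-r,d/2)$, noting that $d/2<4\beta$.
\end{proof}

\begin{corollary}\label{cor:structured}
Let $3\leq\ell\leq m-r$ and $2\leq\beta\leq2^\ell-1$. Among trees that correct $\cE(\ell,\beta)$:
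\begin{enumerate}
\item[(i)] $\min P=\Theta(r\,\psi(2+r/\ell))$, with constants depending only on $\beta$;
\item[(ii)] $\min L=\Theta(\beta(1+r/\ell))$ if $\beta\leq2^{\ell/2}$;
\item[(iii)] $\min W=\Theta(\beta n)$ if $\beta\leq\frac34\,2^\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:upper} we have $g+1\geq\ell/(1+\log\beta)$, and in case (ii) also $g+1\geq\ell/2$. The lower bounds follow from Theorem~\ref{thm:lower}, and from Theorem~\ref{thm:levels} with $\min\{\beta,2^{\ell-1}-1\}\geq\beta/3$ blocks.
\end{proof}

Taking $\ell=m-r$ and $\beta=t$ covers arbitrary patterns of at most $t$ errors, for $2\leq t<d/2$. The least work is then $\Theta(tn)$ for every order $r$. With $2t+1$ subspaces in every call, the work is at least $(t+\frac12)^r n$.

Finally, for $\beta\leq2^\ell-1$, the tree sizes in \cite{rk} and in Theorem~\ref{thm:upper} do not depend on $m$. This becomes impossible when one more error per coset is allowed.

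\begin{theorem}\label{thm:threshold}
For $1\leq\ell\leq m-r$, an RPA tree that corrects $\cE(\ell,2^\ell)$ has $L\geq d-2$.
\end{theorem}

\begin{proof}
Let $Y$ be the subspace of vectors whose first $r-1$ coordinates vanish. It has $2^{\ell+1}$ points in each coset of $V_\ell$. As $\dim Y=m-r+1$, it meets every leaf subspace in a nonzero subspace.

For $y\in Y$, let $\chi(y)\in\F_2^L$ record which leaf subspaces contain $y$. These vectors sum to zero. So $\chi(0)$ lies in the span of the others, and is a sum of at most $L$ of them. We obtain $Z\subseteq Y$, with $0\in Z$ and $|Z|\leq L+1$, that meets every leaf subspace in an even number of points.

Suppose that $L\leq d-3$. List $Z$ coset by coset, and assign its points alternately to $E_1$ and $E_2$. Both sets belong to $\cE(\ell,2^\ell)$, and they have the same leaf flags at $z=0$. Exactly one of them contains $0$, so \eqref{eq:correct} fails for one of them.
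\end{proof}

For $r\leq m/2$, Chen's decoder \cite{chen,bhh} corrects \emph{all} patterns of fewer than $d/2$ errors with $d-2$ leaves. In that range Theorem~\ref{thm:threshold} is exact, and the structure of $\cE(\ell,2^\ell)$ saves no leaves.

\section{Conclusion}
We determined, up to a constant factor, the size of the smallest single-iteration RPA tree that corrects a fixed number of bursts of total length less than $d/2$, for $d\geq8$. It has order $r\log r$ for one burst and $r\psi(r)$ for two or more, in place of $(2\beta+1)^r$.

Three questions remain. First, the trees of Theorem~\ref{thm:upper} are chosen at random and have large constants, so explicit versions would be useful. Second, for growing $\beta$ our bounds on $P$ do not match, since we do not know whether the factors $\psi$ and $\beta$ of Theorems~\ref{thm:lower} and~\ref{thm:levels} can be obtained together. Third, we counted a projection each time it occurs in the tree, and we do not know whether Theorem~\ref{thm:lower} still holds when different branches may share calls.

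\begin{thebibliography}{99}
\bibitem{muller} D.~E. Muller, ``Application of Boolean algebra to switching circuit design and to error detection,'' \emph{Trans. IRE Prof. Group Electron. Comput.}, vol.~EC-3, no.~3, pp.~6--12, 1954.
\bibitem{reed} I.~S. Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, pp.~38--49, 1954.
\bibitem{survey} E.~Abbe, A.~Shpilka, and M.~Ye, ``Reed-Muller codes: Theory and algorithms,'' arXiv:2002.03317, 2020.
\bibitem{yeabbe} M.~Ye and E.~Abbe, ``Recursive projection-aggregation decoding of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, pp.~4948--4965, 2020.
\bibitem{rl} V.~A. Rameshwar and V.~Lalitha, ``An analysis of RPA decoding of Reed-Muller codes over the BSC,'' arXiv:2412.08129, 2024.
\bibitem{sparse} D.~Fathollahi, N.~Farsad, S.~A. Hashemi, and M.~Mondelli, ``Sparse multi-decoder recursive projection aggregation for Reed-Muller codes,'' arXiv:2011.12882, 2020.
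\bibitem{pcpa} Q.~Huang and B.~Zhang, ``Pruned collapsed projection-aggregation decoding of Reed-Muller codes,'' arXiv:2105.11878, 2021.
\bibitem{voigt} J.~Voigt, H.~J\"akel, and L.~Schmalen, ``Semi-deterministic subspace selection for sparse recursive projection-aggregation decoding of Reed-Muller codes,'' arXiv:2211.01204, 2022.
\bibitem{multifactor} M.~Hashemipour-Nazari, K.~Goossens, and A.~Balatsoukas-Stimming, ``Multi-factor pruning for recursive projection-aggregation decoding of RM codes,'' in \emph{Proc. IEEE Workshop on Signal Processing Systems}, 2022.
\bibitem{zch} B.~Zhang, F.~Chen, and Q.~Huang, ``Coset error pattern in projection-aggregation decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~8, pp.~5920--5934, 2025.
\bibitem{rk} S.~P.~S. Rathore and N.~Kashyap, ``RPA decoding with few subspace projections for correcting structured error patterns in RM codes,'' arXiv:2610.16240, 2026.
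\bibitem{dumer} I.~Dumer, ``Recursive decoding and its performance for low-rate Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~5, pp.~811--823, 2004.
\bibitem{chen} C.-L. Chen, ``On majority-logic decoding of finite geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~3, pp.~332--336, 1971.
\bibitem{bhh} J.~Bertram, P.~Hauck, and M.~Huber, ``An improved majority-logic decoder offering massively parallel decoding for real-time control in embedded systems,'' arXiv:1310.4349, 2013.
\bibitem{hauck} P.~Hauck, M.~Huber, J.~Bertram, D.~Brauchle, and S.~Ziesche, ``Efficient majority-logic decoding of short-length Reed-Muller codes at information positions,'' arXiv:1212.1139, 2012.
\bibitem{valiant} L.~G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, no.~3, pp.~363--366, 1984.
\bibitem{knuth} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~2: Seminumerical Algorithms}, 3rd~ed. Addison-Wesley, 1997.
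\bibitem{mahler} K.~Mahler, ``On a special functional equation,'' \emph{J. London Math. Soc.}, vol.~15, pp.~115--123, 1940.
\end{thebibliography}

\end{document}
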